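\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Dense solution spaces of elliptic operators with measurable coefficients and infinite-dimensional Kolmogorov widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev extended Kolmogorov's theorem on widths to the set
$\{\|\Delta^{p}u\|_{L_2}\leq1\}$ in the unit ball $B\subset\R^{n}$, $n\geq2$. The
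approximating spaces are finite-dimensional extensions of the $H^{2M}$ solution space
of an elliptic operator of order $2M$. The error is infinite for $M<p$, and
$\Delta^{p}$ is extremal for $M=p$. We prove that this remains true for uniformly
elliptic nondivergence operators with bounded measurable coefficients whose Cordes
number stays uniformly below $1$. Our main result is that no elliptic symbol with
Cordes number above $1$ can be added to this class. Any such symbol, combined on a
measurable partition of $B$ with finitely many suitable symbols from the class, gives
a single uniformly elliptic operator whose solutions in $H^{2M}\cap C^{2M-1}$ are dense
in $C^{2M-1}(\overline{B})$. The error is then zero for every $p$. Such symbols exist
unless $(n,M)=(2,1)$. At the borderline Cordes number $1$ we settle the question of
widths only for second order operators without lower order terms.
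\end{abstract}

\section{Introduction}

Kolmogorov \cite{kolmogorov} computed the $L_{2}$ widths of the set of functions on an
interval with $\|f^{(p)}\|_{L_2}\leq1$. Kounchev \cite{k1} studied its counterpart in
the unit ball $B\subset\R^{n}$, $n\geq2$,
\begin{equation}
K_{p}^{\ast}:=\Big\{u\in H^{2p}(B):\int_{B}|\Delta^{p}u|^{2}\,dx\leq1\Big\}.
\end{equation}
All the usual widths of this set are infinite. He therefore approximates from the
spaces
\begin{equation}
S(Q):=\{u\in H^{2M}(B):Qu=0\ \text{a.e. in }B\},\label{SQ}
\end{equation}
where $Q$ is uniformly elliptic of order $2M$, and lets $M$ play the part of the
dimension. His theorem supports this choice: spaces with $M<p$ are infinitely far from
$K_{p}^{\ast}$, and for $M=p$ the polyharmonic functions are extremal. The proof uses
the theory of boundary value problems with smooth coefficients. The sequels
\cite{k2}, \cite{k3} develop this hierarchy of spaces further, and admit operators
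defined piecewise on finitely many piecewise smooth subdomains.

The aim set in \cite{k1} is to make the class of competing spaces as large as possible.
Definition (\ref{SQ}) makes sense for bounded measurable coefficients, and we ask how
far the theorem extends in that direction. The answer involves the \emph{Cordes number}
$\gamma$ of a symbol, which is the Euclidean distance from the coefficient tensor of
$\Delta^{M}$ to the line through the coefficient tensor of the symbol.

If $\gamma$ stays uniformly below $1$, the theorem holds without any continuity of the
coefficients (Theorem \ref{Tpositive}). If one elliptic symbol with $\gamma>1$ is added
to this class, whichever it is, then the enlarged class contains an operator for which
$S(Q)$ is \textbf{dense} in $L_{2}(B)$. Its solutions even approximate every smooth
function uniformly together with $2M-1$ derivatives (Theorem \ref{Tmain}).

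Here is a concrete instance, from Theorem \ref{Texplicit}. The ball in $\R^{3}$ can be
divided into three measurable sets $\Omega_{1},\Omega_{2},\Omega_{3}$ so that the
functions $u\in H^{2}(B)\cap C^{1}(\overline{B})$ with
\[
\Delta u+4\,\frac{\partial^{2}u}{\partial x_{i}^{2}}=0\quad\text{a.e. in }\Omega_{i},
\qquad i=1,2,3,
\]
are dense in $C^{1}(\overline{B})$. Any number greater than $3$ may replace $4$. With
the number $3$, every partition gives a space at infinite distance from
$K_{2}^{\ast}$.

For second order equations the condition on $\gamma$ is that of Cordes \cite{cordes}
and Talenti \cite{talenti}. Radial examples going back to \cite{gs}, \cite{pucci} show
that its constant is sharp for uniqueness in the Dirichlet problem. Compactly supported
solutions were constructed in \cite{bm}, \cite{giannotti}. Laminates give critical
examples for planar equations in \cite{afs}, and for the maximum estimate in all
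dimensions in the recent work of Chen, Trudinger and Wang \cite{ctw}. These works
exhibit a particular solution, or a sequence of functions violating an estimate. For
widths this does not suffice, since one operator has to serve all functions at once.
We obtain such an operator by laminating linear maps between tensors in place of single
tensors. We know of no earlier uniformly elliptic differential operator with a dense
space of solutions. For the fractional Laplacian, local density is a theorem of
Dipierro, Savin and Valdinoci \cite{dsv}, and there it is caused by nonlocality.

\section{Kounchev's result -- a reminder}

All functions are real, and $n\geq2$. We write $\|\cdot\|_{q}$ for the norm of
$L_{q}(B)$, and $F_{N}$ for an arbitrary $N$-dimensional subspace of $L_{2}(B)$. For a
subspace $S$ we put
\[
\dist(S,K_{p}^{\ast}):=\sup_{f\in K_{p}^{\ast}}\inf_{u\in S}\|f-u\|_{2}.
\]
Let $\lambda_{1}\leq\lambda_{2}\leq\dots$ be the Dirichlet eigenvalues of $\Delta^{2p}$
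in $B$. The principal axes of $K_{p}^{\ast}$ are described in \cite{k1} as follows.

\begin{proposition}
\label{Paxes}There are orthonormal functions $\psi_{j}\in H^{2p}(B)$, orthogonal to
$S(\Delta^{p})$, such that the $\Delta^{p}\psi_{j}$ are mutually orthogonal and
$\|\Delta^{p}\psi_{j}\|_{2}^{2}=\lambda_{j}$. Moreover,
\[
\dist\big(S(\Delta^{p})+\operatorname{span}\{\psi_{1},\dots,\psi_{N}\},K_{p}^{\ast}\big)
=\lambda_{N+1}^{-1/2}.
\]
\end{proposition}

\begin{definition}
An operator $Q$ of order $2M$ has the \textbf{width property} if, for all $N\geq0$ and
all $F_{N}$,
\begin{align*}
\dist(S(Q)+F_{N},K_{p}^{\ast})&=\infty&&\text{for }p>M,\\
\dist(S(Q)+F_{N},K_{p}^{\ast})&\geq\lambda_{N+1}^{-1/2}&&\text{for }p=M.
\end{align*}
\end{definition}

In this language, the main theorem of \cite{k1} says that uniformly strongly elliptic
operators with smooth coefficients have the width property. If $S(Q)$ is dense in
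$L_{2}(B)$, then all these distances are zero, already for $N=0$.

\section{Elliptic operators with measurable coefficients and laminates}

Put $m=2M$. Let $\cT$ be the space of symmetric $m$-tensors on $\R^{n}$, with the
scalar product $\langle X,Y\rangle=\sum X_{i_{1}\dots i_{m}}Y_{i_{1}\dots i_{m}}$ and
the norm $|X|$. Note that $\dim\cT\geq3$. For a unit vector $\xi$ let
$e_{\xi}=\xi^{\otimes m}$. These tensors have norm $1$ and span $\cT$. We call
$A\in\cT$ \emph{elliptic} if $\langle A,e_{\xi}\rangle>0$ for all $\xi$. We consider
operators
\begin{equation}
Qu=Q_{a}u+\sum_{|\alpha|<m}c_{\alpha}(x)\partial^{\alpha}u,\qquad
Q_{a}u:=\langle a(x),\nabla^{m}u\rangle,\label{Q}
\end{equation}
with bounded measurable coefficients. They are always assumed \emph{uniformly
elliptic}: $\langle a(x),e_{\xi}\rangle$ is bounded below by a positive constant.

Define $I\in\cT$ by $\langle I,e_{\xi}\rangle=1$ for all $\xi$, and put
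$\tr X:=\langle I,X\rangle$. Then $Q_{I}=\Delta^{M}$. The mean of $\xi_{1}^{m}$ over the
unit sphere is $1/d$, where
\[
d:=\frac{n(n+2)\cdots(n+2M-2)}{1\cdot3\cdots(2M-1)}.
\]
Hence the mean of $e_{\xi}$ is $I/d$, and taking traces gives $|I|^{2}=d$. We have
$d=2$ for $(n,M)=(2,1)$ and $d>2$ otherwise. We shall use the following classical
fact, which underlies Hilbert's identities:
\begin{equation}
I\text{ is an interior point of the convex cone generated by the }e_{\xi}.
\label{interior}
\end{equation}
Otherwise some $A\neq0$ would satisfy $\langle A,I\rangle\leq0$ and
$\langle A,e_{\xi}\rangle\geq0$ for all $\xi$, and averaging in $\xi$ shows that this is
impossible.

\begin{definition}
The \textbf{Cordes number} of an elliptic tensor $A$ is
\[
\gamma(A):=\min_{t\in\R}|I-tA|=\Big(d-\frac{(\tr A)^{2}}{|A|^{2}}\Big)^{1/2}.
\]
The minimum is attained at $t_{A}=\tr A/|A|^{2}>0$.
\end{definition}

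For $A=I+\kappa e_{\xi}$ with $\kappa>0$ we find
$\gamma^{2}=(d-1)\kappa^{2}/(d+2\kappa+\kappa^{2})$. Therefore
\begin{equation}
\gamma(I+\kappa e_{\xi})-1\ \text{ has the sign of }\ (d-2)\kappa-d.\label{model}
\end{equation}
So elliptic tensors with $\gamma>1$ exist whenever $(n,M)\neq(2,1)$. For $(n,M)=(2,1)$
we have $\gamma(A)^{2}=1-2\det A/|A|^{2}$, and uniform ellipticity keeps $\gamma$
uniformly below $1$.

We now formulate a finite-dimensional criterion for the density of solutions. Consider
pairs $(w,R)$, where $w>0$ and $R:\cT\rightarrow\cT$ is linear, with operator norm
$\|R\|$. A \emph{splitting} replaces $(w,R)$ by the two pairs
\begin{equation}
\big(\theta w,\,R+(1-\theta)D\big),\qquad\big((1-\theta)w,\,R-\theta D\big).
\label{split}
\end{equation}
Here $0<\theta<1$ and $DX=\ell(X)e_{\xi}$, for some linear functional $\ell$ and some
unit vector $\xi$.

\begin{definition}
A \textbf{laminate} is a finite list of pairs obtained from $(1,\Id)$ by splittings. A
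\textbf{scheme} over a set $\cA\subset\cT$ is a laminate in which some pairs are
declared stopped. Each stopped pair $(w,R)$ carries a label $A\in\cA$ such that
$\langle A,RX\rangle=0$ for all $X\in\cT$. The other pairs are called active. The scheme
is \textbf{$q$-contracting} if
\[
\sum_{\text{active}}w\,\|R\|^{q}<1.
\]
\end{definition}

Besides splitting an active pair into two active pairs, we use two operations on
schemes.

\emph{Substitution.} An active pair $(w,R)$ may be replaced by the pairs
$(ww_{i},R_{i}R)$, where $\{(w_{i},R_{i})\}$ is another scheme whose labels are kept.
The result is a scheme, since $DR$ has the same form as $D$.

\emph{Absorption $(A,\xi,t)$.} Let $\langle A,e_{\xi}\rangle>0$ and $t>0$, and put
\begin{equation}
PX:=\frac{\langle A,X\rangle}{\langle A,e_{\xi}\rangle}\,e_{\xi}.\label{P}
\end{equation}
An active pair $(w,R)$ is replaced by
\[
\Big(\frac{w}{1+t},\,(\Id+tP)R\Big)\quad\text{and}\quad
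\Big(\frac{tw}{1+t},\,(\Id-P)R\Big).
\]
The first pair is active and the second is stopped with label $A$. This is the splitting
with $\theta=1/(1+t)$ and $D=(1+t)PR$.

\begin{theorem}
\label{Tcriterion}Let $1\leq q<\infty$, and let $\cA$ be a finite set of elliptic
tensors over which there is a $q$-contracting scheme. Let $A_{\ast}\in\cA$ and
$\varepsilon>0$. Then there is a measurable $a:B\rightarrow\cA$, equal to $A_{\ast}$
outside a set of measure at most $\varepsilon$, such that
\[
\{u\in W^{m,q}(B)\cap C^{m-1}(\overline{B}):Q_{a}u=0\ \text{a.e.}\}
\]
is dense in $C^{m-1}(\overline{B})$.
\end{theorem}

\begin{remark}
Realizing laminates by oscillating functions is the method of convex integration of
M\"{u}ller and \v{S}ver\'{a}k \cite{ms}. Stopping part of the mass and pushing the rest
outwards is the idea of Faraco's staircase laminates \cite{faraco}, cf.\ \cite{afs},
\cite{ctw}. The additional feature of a scheme is that the label of a stopped pair
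annihilates the whole range of $R$. This is why the coefficients need not depend on
the function being approximated.
\end{remark}

We postpone the proof of Theorem \ref{Tcriterion} to Section \ref{Sappendix}.

\section{Dense solution spaces and the widths of the ellipsoid $K_{p}^{\ast}$}

We shall use a Lorentz form on $\cT$ and its open convex cone:
\[
[X,Y]:=\tr X\,\tr Y-\langle X,Y\rangle,\qquad\sigma(X):=[X,X],\qquad
\Gamma:=\{X:\tr X>|X|\}.
\]
Then $\{\sigma>0\}=\Gamma\cup(-\Gamma)$, $I\in\Gamma$, $e_{\xi}\in\overline{\Gamma}$,
and $[X,e_{\xi}]>0$ for $X\in\Gamma$. Since $\sigma(e_{\xi})=0$,
\begin{equation}
\sigma(X+se_{\xi})=\sigma(X)+2s[X,e_{\xi}]\label{affine}
\end{equation}
is affine in $s$. In particular, for $P$ as in (\ref{P}) and all $Y\in\cT$,
\begin{equation}
\sigma(Y+tPY)=(1+t)\,\sigma(Y)-t\,\sigma(Y-PY).\label{balance}
\end{equation}
Put $W^{\flat}:=(\tr W)I-W$, so that $\langle W^{\flat},X\rangle=[W,X]$. Then
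\begin{equation}
W\in\Gamma\quad\Longrightarrow\quad W^{\flat}\text{ is elliptic and }
\gamma(W^{\flat})\leq|W|/\tr W<1.\label{flat}
\end{equation}
For $M=1$ this is the known duality between the Cordes cone and the G\aa rding cone
$\Gamma_{2}$, cf.\ \cite{kt}.

We also need the following identity. It is obtained by two integrations by parts, and
holds for smooth $\zeta$ and $v\in H^{2}$ if one of them has compact support:
\begin{equation}
\int\zeta\,\big((\Delta v)^{2}-|\nabla^{2}v|^{2}\big)\,dx
=\int\big(\nabla^{2}\zeta\,\nabla v\cdot\nabla v-\Delta\zeta\,|\nabla v|^{2}\big)\,dx.
\label{null}
\end{equation}

The following theorem is the main result.

\begin{theorem}
\label{Tmain}Let $n\geq2$ and $M\geq1$.

1. Let $A_{0}$ be any elliptic tensor with $\gamma(A_{0})>1$. There are elliptic tensors
$A_{1}=I,A_{2},\dots,A_{r}$ with Cordes numbers less than $1$ and with the following
property. For every $\varepsilon>0$ there is a measurable
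$a:B\rightarrow\{A_{0},\dots,A_{r}\}$ such that $Q_{a}=\Delta^{M}$ outside a set of
measure at most $\varepsilon$, and $S(Q_{a})\cap C^{2M-1}(\overline{B})$ is dense in
$C^{2M-1}(\overline{B})$. In particular,
\[
\dist(S(Q_{a}),K_{p}^{\ast})=0\qquad\text{for all }p\geq1.
\]

2. If $\gamma(a(x))\leq1$ a.e., then $|x|^{2M}$ is not in the closure of $S(Q_{a})$ in
$H^{2M-1}(B)$. Thus the hypothesis $\gamma(A_{0})>1$ is necessary for the density in
$C^{2M-1}(\overline{B})$ asserted in item 1.
\end{theorem}

\begin{proof}
1. By Theorem \ref{Tcriterion} it is enough to find a $2$-contracting scheme whose
labels are $A_{0}$ and elliptic tensors with $\gamma<1$. We then add $I$ to the set of
labels and take $A_{\ast}=I$. At first we allow all absorptions with labels
$W^{\flat}$, $W\in\overline{\Gamma}$. We call these \emph{Cordes absorptions}.

\textbf{(a)} To a scheme we attach the number
\[
\Sigma:=\sum_{\text{active}}w\,\sigma(RI).
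\]
Initially $\Sigma=\sigma(I)>0$. By (\ref{affine}), splitting an active pair into two
active pairs does not change $\Sigma$. We use $A_{0}$ once, to decrease it.

Let $X_{0}=I-t_{A_{0}}A_{0}$. Then $\langle A_{0},X_{0}\rangle=0$ and
\[
\tr X_{0}=|X_{0}|^{2}=\gamma(A_{0})^{2}>\gamma(A_{0})=|X_{0}|,
\]
so $X_{0}\in\Gamma$. Fix a unit vector $\xi_{0}$ and put
$X_{1}=X_{0}+e_{\xi_{0}}\in\Gamma$. The cone $\Gamma$ is open and connected, and the
$e_{\xi}$ span $\cT$. So there is a polygonal path in $\Gamma$ from $I$ to $X_{1}$, each
edge of which is parallel to some $e_{\xi}$.

Suppose that for an active pair the point $Y=RI$ is a vertex of the path, and let
$Y+se_{\xi}$ be the next vertex. We apply (\ref{split}) with
\[
DX=\frac{s}{1-\theta}\,\frac{\tr X}{d}\,e_{\xi}.
\]
The two new maps send $I$ to $Y+se_{\xi}$ and to
$Y-\frac{\theta s}{1-\theta}e_{\xi}$. The latter point is in $\Gamma$ if $\theta$ is
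small. Going along the path we obtain a laminate with all $RI\in\Gamma$, and with one
pair $(w,R)$ for which $RI=X_{1}$.

To that pair we apply the absorption $(A_{0},\xi_{0},1)$. Here $PX_{1}=e_{\xi_{0}}$, so
the new active map sends $I$ to $X_{0}+2e_{\xi_{0}}\in\Gamma$. By (\ref{balance}),
$\Sigma$ decreases by $\frac{w}{2}\sigma(X_{0})>0$.

Now apply item 1 of Lemma \ref{Lneutral} below to every active pair. This leaves
$\Sigma$ unchanged, and gives a scheme whose active pairs $(w_{i},R_{i})$ satisfy
\begin{equation}
R_{i}I=\mu_{i}I,\qquad\sum_{i}w_{i}\mu_{i}^{2}=\Sigma/\sigma(I)<1.\label{gain}
\end{equation}

\textbf{(b)} This scheme contracts in the direction of $I$. To control the other
directions, take the scheme from item 2 of Lemma \ref{Lneutral}. Its only active pair is
$(\frac14,2V)$, where $V^{k}$ tends to the orthogonal projection $\Pi$ onto $\R I$.
Substitute it repeatedly into itself to reach the active pair $(4^{-k},2^{k}V^{k})$, and
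then substitute the scheme from (a). The active pairs become
$(4^{-k}w_{i},2^{k}R_{i}V^{k})$. By (\ref{gain}), as $k\rightarrow\infty$,
\[
\sum_{i}4^{-k}w_{i}\|2^{k}R_{i}V^{k}\|^{2}\longrightarrow
\sum_{i}w_{i}\|R_{i}\Pi\|^{2}=\sum_{i}w_{i}\mu_{i}^{2}<1.
\]
We fix $k$ for which the scheme is $2$-contracting.

\textbf{(c)} This scheme arises from $(1,\Id)$ by a finite sequence of absorptions and
of splittings into two active pairs. Repeat the same sequence with the same $\xi$ and
$t$ in the absorptions, and the same $\theta$ and $D$ in the other splittings, but
replace the label $W^{\flat}$ of every Cordes absorption by $(W+\eta I)^{\flat}$,
$\eta>0$. The result is a scheme with the same weights. Its maps converge to the
original ones as $\eta\rightarrow0$, so it is $2$-contracting for small $\eta$. Since
$W+\eta I\in\Gamma$, the new labels are elliptic with $\gamma<1$ by (\ref{flat}).

\medskip
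2. For $u\in S(Q_{a})$ we have
$|\Delta^{M}u|=|\langle I-t_{a}a,\nabla^{m}u\rangle|\leq|\nabla^{m}u|$, that is,
$\sigma(\nabla^{m}u)\leq0$ a.e. For every $u\in H^{m}(B)$ a telescoping sum gives
\[
\sigma(\nabla^{m}u)=\sum_{j=0}^{M-1}\sum_{v}\big((\Delta v)^{2}-|\nabla^{2}v|^{2}\big),
\]
where $v$ runs over the components of $\nabla^{2j}\Delta^{M-1-j}u$. Fix a nonzero
$\zeta\in C_{c}^{\infty}(B)$ with $\zeta\geq0$. By (\ref{null}), the functional
$u\mapsto\int\zeta\,\sigma(\nabla^{m}u)\,dx$ is continuous in the norm of $H^{m-1}(B)$.
It is nonpositive on $S(Q_{a})$. It is positive at $|x|^{m}$, because
$\nabla^{m}|x|^{m}=m!\,I$.
\end{proof}

It remains to prove the lemma used in (a) and (b).

\begin{lemma}
\label{Lneutral}1. An active pair $(w,R)$ with $RI\in\Gamma$ can be transformed by
finitely many Cordes absorptions into an active pair $(w',R')$ such that $R'I=\mu I$ for
some $\mu>0$, and $w'\sigma(R'I)=w\,\sigma(RI)$.

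2. The pair $(1,\Id)$ can be transformed by finitely many Cordes absorptions into an
active pair $(\frac14,2V)$ such that $V^{k}\rightarrow\Pi$ as $k\rightarrow\infty$.
\end{lemma}

\begin{proof}
We first describe a single move. Let $X\in\Gamma$, $s>0$ and $e=e_{\xi}$. Put
\[
\tau=\frac{\sigma(X)}{2[X,e]}>0,\qquad W=X-\tau e.
\]
By (\ref{affine}), $\sigma$ is positive on the segment from $X$ to $W$, except at $W$,
where it vanishes. Hence $W\in\overline{\Gamma}$. Also $[W,e]=[X,e]>0$, so $W\neq0$ and
$\tr W>0$.

Consider the Cordes absorption $(W^{\flat},\xi,t)$ with $t=s/\tau$, and put
$T=\Id+tP$. We have $PW=0$ and $Pe=e$. So $T$ is invertible and preserves the plane
$\operatorname{span}\{X,e\}=\operatorname{span}\{W,e\}$. By (\ref{balance}),
\begin{equation}
TX=X+se,\qquad\sigma(TX)=(1+t)\,\sigma(X).\label{move}
\end{equation}
Moreover, for every $Y\in\cT$,
\begin{equation}
\sigma(TY)\geq(1+t)\,\sigma(Y),\quad\text{with equality only if }
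Y\in\operatorname{span}\{X,e\}.\label{expand}
\end{equation}
Indeed, $Z=Y-PY$ satisfies $[W,Z]=0$. Write $Z=\beta W+Z_{0}$ with $\tr Z_{0}=0$. Then
$[W,Z_{0}]=0$ and $\sigma(Z)=-|Z_{0}|^{2}$. Now (\ref{expand}) follows from
(\ref{balance}).

\medskip
1. By (\ref{interior}), for large $\mu$ we can write
$\mu I-RI=\sum_{j}s_{j}e_{\xi_{j}}$ with finitely many $s_{j}>0$. We add these terms to
$RI$ one at a time, by the move above. All intermediate points lie in $\Gamma$. Each move
divides the weight by $1+t$, so by (\ref{move}) it preserves $w\,\sigma(RI)$.

\medskip
2. Choose $e_{1}=e_{\xi_{1}}$ and $e_{2}=e_{\xi_{2}}$ so that $I,e_{1},e_{2}$ are
linearly independent. By (\ref{interior}), for small $s_{1},s_{2}>0$ there is a
representation
\[
I=s_{1}e_{1}+s_{2}e_{2}+\dots+s_{l}e_{l},\qquad e_{j}=e_{\xi_{j}},\quad s_{j}>0.
\]
The corresponding moves $T_{1},\dots,T_{l}$ lead from $I$ to $2I$. By (\ref{move}),
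$\prod(1+t_{j})=\sigma(2I)/\sigma(I)=4$. So the final active pair is $(\frac14,2V)$,
where $2V=T_{l}\cdots T_{1}$ and $VI=I$.

By (\ref{expand}), $\sigma(VY)\geq\sigma(Y)$ for all $Y$. If equality holds, it holds in
each move. Then $T_{1}Y$ lies both in $\operatorname{span}\{I,e_{1}\}$ and in
$\operatorname{span}\{T_{1}I,e_{2}\}$. These planes meet in the line $\R\,T_{1}I$, so
$Y\in\R I$.

The nonnegative quadratic form $\sigma(VY)-\sigma(Y)$ vanishes at $I$. Hence its bilinear
form vanishes at $(I,Y)$, that is, $[I,VY]=[I,Y]$ for all $Y$. As
$[I,Y]=(d-1)\tr Y$, the map $V$ preserves $I^{\perp}$. On $I^{\perp}$ we have
$\sigma(Y)=-|Y|^{2}$. Therefore $|VY|<|Y|$ for all nonzero $Y\in I^{\perp}$, and
$V^{k}\rightarrow\Pi$.
\end{proof}

The tensors $A_{2},\dots,A_{r}$ in Theorem \ref{Tmain} depend on $A_{0}$, and their
Cordes numbers may be close to $1$. For the tensors in (\ref{model}) no auxiliary
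tensors are needed, and we can treat other exponents as well. By (\ref{interior}) there
are unit vectors $\xi_{1},\dots,\xi_{r}$ with
\begin{equation}
I=\sum_{i=1}^{r}s_{i}e_{\xi_{i}},\qquad s_{i}>0.\label{design}
\end{equation}
For $M=1$ one may take the $n$ coordinate vectors.

\begin{theorem}
\label{Texplicit}Assume (\ref{design}). Let $\kappa>0$ and
\[
1\leq q<\frac{d(1+\kappa)}{d+\kappa}.
\]
Then $B$ has a measurable partition $\Omega_{1},\dots,\Omega_{r}$ such that the
functions $u\in W^{2M,q}(B)\cap C^{2M-1}(\overline{B})$ satisfying
\[
\Delta^{M}u+\kappa\,(\xi_{i}\cdot\nabla)^{2M}u=0\quad\text{a.e. in }\Omega_{i},
\qquad i=1,\dots,r,
\]
are dense in $C^{2M-1}(\overline{B})$. The stated range contains $q=2$ exactly when
$(d-2)\kappa>d$.
\end{theorem}

\begin{proof}
Write $e_{i}=e_{\xi_{i}}$. Taking traces in (\ref{design}) gives $\sum s_{i}=d$.
Starting from $(1,\Id)$, apply in turn the absorptions
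$(I+\kappa e_{i},\xi_{i},ts_{i})$, $i=1,\dots,r$. One active pair $(w,R)$ remains. As
$t\rightarrow0$,
\[
w=1-td+O(t^{2}),\qquad R=\Id+t\,\frac{d\,\Pi+\kappa G}{1+\kappa}+O(t^{2}),
\]
where $GX=\sum_{i}s_{i}\langle e_{i},X\rangle e_{i}$. The map $G$ is symmetric and has
the same nonzero eigenvalues as the matrix $(s_{j}\langle e_{i},e_{j}\rangle)_{i,j}$.
The entries $s_{j}(\xi_{i}\cdot\xi_{j})^{2M}$ are nonnegative, and the row sums are
$\langle e_{i},I\rangle=1$. Hence $\|G\|\leq1$ and
\[
w\|R\|^{q}\leq1-t\Big(d-q\,\frac{d+\kappa}{1+\kappa}\Big)+O(t^{2}).
\]
For small $t>0$ the scheme is $q$-contracting, and Theorem \ref{Tcriterion} applies.
\end{proof}

\begin{remark}
For $M=1$ the bound on $q$ is Pucci's exponent $q_{\ast}=n(1+\kappa)/(n+\kappa)$. By
\cite[Theorem 1.1]{ctw}, for $n\geq3$ and $q>\max\{n/2,q_{\ast}\}$ the $W^{2,q}$
solutions of these equations obey the maximum principle, for every partition. So for
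$n\geq3$ and $\kappa\geq n-2$ the bound in Theorem \ref{Texplicit} cannot be increased.
Letting $\kappa\rightarrow\infty$, we obtain dense spaces of $W^{2,q}$ solutions for
every $q<n$.
\end{remark}

We turn to the positive result.

\begin{theorem}
\label{Tpositive}Let $Q$ be a uniformly elliptic operator (\ref{Q}) with bounded
measurable coefficients. Each of the following conditions implies that $Q$ has the width
property:

(i) $\operatorname*{ess\,sup}_{x\in B}\gamma(a(x))<1$;

(ii) $M=1$, $Q=Q_{a}$, and $\gamma(a(x))\leq1$ a.e.

\noindent In both cases, $\dist(S(Q)+F_{N},K_{M}^{\ast})$ is finite only if
$Q=c(x)\Delta^{M}$ a.e.
\end{theorem}

\begin{proof}
1. Let $p\geq M$, and suppose that $\dist(S(Q)+F_{N},K_{p}^{\ast})<\infty$. Let $\Phi$ be
a fundamental solution of $\Delta^{p}$; it is real analytic outside the origin. Let
$\mathcal{H}$ be the linear span of the functions $\Phi(\cdot-y)$, where
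$y\notin\overline{B}$ has rational coordinates.

The linear space $\mathcal{H}$ lies in $K_{p}^{\ast}$. By homogeneity it is contained in
the closed subspace $\overline{S(Q)}+F_{N}$ of $L_{2}(B)$. Hence
$\mathcal{H}_{0}=\mathcal{H}\cap\overline{S(Q)}$ has codimension at most $N$ in
$\mathcal{H}$. It has a countable algebraic basis. So by Lemma \ref{Lclosed} below there
is a set $B'\subset B$ of full measure such that $(Qh)(x)=0$ for all $x\in B'$ and all
$h\in\mathcal{H}_{0}$.

\medskip
2. Write $Q=Q(x,\partial)$, and take distinct points $x_{0},\dots,x_{N}\in B'$. The
$N+1$ functionals $h\mapsto(Qh)(x_{i})$ vanish on $\mathcal{H}_{0}$, so they are
linearly dependent on $\mathcal{H}$. Thus, with some $\beta_{i}$ not all zero, the
distribution
\[
v(y)=\sum_{i=0}^{N}\beta_{i}\,\big(Q(x_{i},\partial)\Phi\big)(x_{i}-y)
\]
vanishes outside $\overline{B}$. It is analytic in the connected set
$\R^{n}\setminus\{x_{0},\dots,x_{N}\}$, so it is supported at the points $x_{i}$.

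Take $i$ with $\beta_{i}\neq0$. Near $x_{i}$ we have $v(y)=(g(\partial)\delta)(x_{i}-y)$
for some polynomial $g$. Applying $\Delta^{p}$ to both expressions for $v$ gives
\[
\beta_{i}\,Q(x_{i},z)=|z|^{2p}g(z),\qquad z\in\R^{n}.
\]
Consequently $|z|^{2p}$ divides $Q(x,z)$ for all but at most $N$ points $x\in B'$. The
polynomial $Q(x,\cdot)$ has degree $2M$. Hence $p=M$ and $Q=c(x)\Delta^{p}$ a.e., with
$c>0$.

\medskip
3. Now $S(Q)=S(\Delta^{p})$, and Kolmogorov's argument applies. Choose $f$ in the span
of $\psi_{1},\dots,\psi_{N+1}$ with $f\perp F_{N}$ and
$\|f\|_{2}=\lambda_{N+1}^{-1/2}$. By Proposition \ref{Paxes}, $f\in K_{p}^{\ast}$ and
$f\perp S(Q)+F_{N}$. So the distance is at least $\lambda_{N+1}^{-1/2}$.
\end{proof}

The Cordes number entered this proof only through the next lemma. In case (i) its proof
is the classical argument of \cite{cordes}, \cite{talenti}, written for order $m$.

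\begin{lemma}
\label{Lclosed}Assume (i) or (ii). If $h\in C^{\infty}(\overline{B})$ is a limit in
$L_{2}(B)$ of functions $u_{k}\in S(Q)$, then $Qh=0$ a.e.
\end{lemma}

\begin{proof}
The function $t_{a(x)}$ is bounded above and below by positive constants. Multiplying
$Q$ by it, we may assume that $a=I-E$ with $|E|=\gamma(a)$.

\medskip
\textbf{(i)} For compactly supported $v\in H^{m}(B)$, Plancherel's theorem gives
$\|\nabla^{m}v\|_{2}=\|\Delta^{M}v\|_{2}$. Since $\|E\|_{\infty}<1$, it follows that
\[
\|\nabla^{m}v\|_{2}\leq C\big(\|Qv\|_{2}+\|v\|_{H^{m-1}}\big).
\]
Let $u\in S(Q)$ and $\zeta\in C_{c}^{\infty}(B)$, $0\leq\zeta\leq1$. Put
$b_{j}=\|\zeta^{j}\nabla^{j}u\|_{2}$. The choice $v=\zeta^{m}u$ gives
$b_{m}\leq C\sum_{j<m}b_{j}$. Integration by parts gives
$b_{j}^{2}\leq Cb_{j-1}(b_{j}+b_{j+1})$ for $0<j<m$. By induction on $j$, this implies
$b_{j}\leq\eta b_{j+1}+C_{\eta}b_{0}$ for every $\eta>0$. Hence
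$b_{j}\leq C\|u\|_{2}$ for all $j\leq m$. Applied to $u_{k}-u_{l}$, this shows that
$u_{k}\rightarrow h$ in $H_{\mathrm{loc}}^{m}(B)$, so $Qh=0$.

\medskip
\textbf{(ii)} The eigenvalues of $a$ lie in $[\nu,2]$ for some $\nu\in(0,1]$. Let
$\mathcal{P}$ be the Pucci class in $B$ with these ellipticity constants. It consists of
the continuous viscosity solutions of
$\mathcal{M}^{-}(\nabla^{2}u)\leq0\leq\mathcal{M}^{+}(\nabla^{2}u)$. It contains every
classical solution of an equation $Q_{a'}u=0$ with the eigenvalues of $a'$ in
$[\nu,2]$. We use two known facts, in which $B_{\rho}$ is the ball of radius $\rho$,
$0<\rho<\rho'<1$, and $\alpha>0$ depends only on $n$ and $\nu$.

\begin{itemize}
\item[(P1)] The class $\mathcal{P}$ is closed under locally uniform convergence, and
$\|u\|_{C^{\alpha}(B_{\rho})}\leq C\|u\|_{2}$ for $u\in\mathcal{P}$. This is the
Krylov--Safonov theory, see \cite[Chapters 2 and 4]{cc}. In particular,
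$\mathcal{P}\cap L_{2}(B)$ is closed in $L_{2}(B)$.

\item[(P2)] Let $u\in\mathcal{P}$ and $s>0$. At all points of $B_{\rho}$ outside a set of
measure at most $C(s^{-1}\sup_{B_{\rho'}}|u|)^{\alpha}$, the graph of $u$ is touched
locally from above and from below by paraboloids with Hessians $\pm sI$. This is Lin's
estimate \cite{lin}, in the form given in \cite[Chapter 7]{cc}.
\end{itemize}

We first show that $S(Q)\subset\mathcal{P}$. Recall the Miranda--Talenti identity
\cite{talenti}, which in the ball reads
\begin{equation}
\int_{B}\sigma(\nabla^{2}v)\,dx=(n-1)\int_{\partial B}(x\cdot\nabla v)^{2}\,dS,\qquad
v\in H^{2}(B)\cap H_{0}^{1}(B).\label{MT}
\end{equation}
If such a function satisfies $Qv=0$, then $v=0$. Indeed, $\sigma(\nabla^{2}v)\leq0$, so
(\ref{MT}) forces $v\in H_{0}^{2}(B)$ and $\sigma(\nabla^{2}v)=0$. Extend $v$ by zero.
Then (\ref{null}) with $\zeta=|x|^{2}$ gives $(2-2n)\|\nabla v\|_{2}^{2}=0$.

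Let $u\in S(Q)$ and $0<\eta<1$. Extend $E$ by zero. Let $E_{\eta}$ be a mollification of
$E$, of radius at most $\eta$, so fine that
$\|\langle E-E_{\eta},\nabla^{2}u\rangle\|_{2}\leq\eta$. The matrix
$a_{\eta}=I-(1-\eta)E_{\eta}$ is smooth, its eigenvalues lie in $[\nu,2]$, and
\[
\|Q_{a_{\eta}}u\|_{2}\leq\eta\,(1+\|\nabla^{2}u\|_{2}).
\]
Solve $Q_{a_{\eta}}v_{\eta}=Q_{a_{\eta}}u$ in $H^{2}\cap H_{0}^{1}$. By (\ref{MT}),
\[
\|\nabla^{2}v_{\eta}\|_{2}\leq\|\Delta v_{\eta}\|_{2}
\leq\eta^{-1}\|Q_{a_{\eta}}v_{\eta}\|_{2}\leq1+\|\nabla^{2}u\|_{2}.
\]
As $\eta\rightarrow0$ we have $a_{\eta}\rightarrow a$ boundedly and a.e. So every weak
$H^{2}$ limit $v$ of the $v_{\eta}$ satisfies $Qv=0$, and is therefore zero. Hence the
classical solutions $u-v_{\eta}\in\mathcal{P}$ tend to $u$ in $L_{2}(B)$. By (P1),
$u\in\mathcal{P}$. By (P1) again, the whole linear space $\overline{S(Q)}$ is contained
in $\mathcal{P}$.

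The functions $h-u_{k}$ therefore belong to $\mathcal{P}\cap H^{2}(B)$, and tend to zero
locally uniformly. An $H^{2}$ function has a second order Taylor expansion in the
$L_{2}$ mean at almost every point. So its Hessian lies between $-sI$ and $sI$ at almost
every point of two-sided contact in (P2). Thus $\nabla^{2}(h-u_{k})\rightarrow0$ locally
in measure. Since $Qh=Q(h-u_{k})$, we obtain $Qh=0$.
\end{proof}

In low dimensions the threshold can be expressed by the ellipticity ratio alone.

\begin{corollary}
Let $M=1$, $n\in\{3,4,5\}$ and $\Lambda\geq1$. Consider the operators $Q_{a}$ with $a$
measurable and $I\leq a\leq\Lambda I$. If $\Lambda\leq2(n-1)/(n-2)$, all of them have the
width property. If $\Lambda>2(n-1)/(n-2)$, one of them has $S(Q_{a})$ dense in
$L_{2}(B)$.
\end{corollary}

\begin{proof}
The second statement is Theorem \ref{Texplicit} with $\kappa=\Lambda-1$ and $q=2$. For
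the first, put $\kappa=n/(n-2)$. The condition $\gamma(A)\leq1$ reads
$\sqrt{n-1}\,|A|\leq\tr A$ and is convex. So it suffices to check it for matrices with
$k$ eigenvalues $1+\kappa$ and $n-k$ eigenvalues $1$. For these,
\[
(\tr A)^{2}-(n-1)|A|^{2}=\kappa^{2}(k-1)\Big(k-\frac{(n-2)^{2}}{n}\Big).
\]
This is nonnegative for every integer $k$ when $n=3,4,5$. Theorem \ref{Tpositive} (ii)
applies.
\end{proof}

We have not decided whether $\gamma(a)\leq1$ implies the width property when $M\geq2$.
In that case Theorem \ref{Tmain} excludes density in $H^{2M-1}(B)$, but we do not know
whether density in $L_{2}(B)$ can occur.

\section{Appendix on convex integration\label{Sappendix}}

\subsection{Proof of Theorem \ref{Tcriterion}}

Let $U=(0,1)^{n}$. The constants $C$ below depend only on $n$, $m$, $q$, $\cA$ and the
given scheme.

\medskip
\begin{proof}
\textbf{(1)} \emph{Correction in one cube.} We claim that for all $A\in\cA$, $t\geq1$
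and $\eta>0$ there are a measurable $b:U\rightarrow\cA$ and a linear map
$X\mapsto\chi_{X}$ from $\cT$ to $C_{c}^{\infty}(U)$ such that
\begin{align}
|\{b\neq A\}|&\leq1/t,\label{c1}\\
\|\nabla^{m}\chi_{X}\|_{L_{q}(U)}&\leq C\big(t^{-1/q}|X|+t\,|\langle A,X\rangle|\big),
\label{c2}\\
\|\langle b,X+\nabla^{m}\chi_{X}\rangle\|_{L_{q}(U)}&\leq\eta\,|X|.\label{c3}
\end{align}

Let $\rho<1$ and $\beta$ be the sums of $w\|R\|^{q}$ over the active and over the stopped
pairs of the given scheme. Starting from $(1,\Id)$, substitute this scheme into all
active pairs, $k$ times in succession. The two sums are then at most $\rho^{k}$ and
$\beta/(1-\rho)$.

Apply the absorption $(A,\xi,t)$, with a fixed $\xi$, to $(1,\Id)$. Substitute the
$k$-fold scheme into the resulting active pair. Give the label $A$ to the pairs which
are still active. We obtain a laminate $\{(w_{i},R_{i})\}_{i\geq0}$ with a label
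$A_{i}\in\cA$ on every pair, where $R_{0}=\Id-P$, $A_{0}=A$ and
$\sum_{i\geq1}w_{i}=1/(1+t)$.

Put $Y=X+tPX$. Then
\[
|R_{0}X-X|\leq C|\langle A,X\rangle|,\qquad|Y|\leq|X|+Ct\,|\langle A,X\rangle|,
\]
and
\[
\sum_{i\geq1}w_{i}|R_{i}X-X|^{q}\leq\frac{C(|Y|^{q}+|X|^{q})}{1+t},\qquad
\sum_{i\geq0}w_{i}|\langle A_{i},R_{i}X\rangle|^{q}\leq C\rho^{k}|Y|^{q}.
\]
The constants do not depend on $k$. Fix $k$ so large that the last expression is at most
$(\eta|X|/2)^{q}$ for all $X$.

Now realize this laminate by Lemma \ref{Lrealize} below. Put $b=A_{i}$ on $U_{i}$, and
$b=A$ on the rest of $U$. Then (\ref{c1}) holds. Since $|U_{i}|\leq w_{i}$, the estimates
above control the contribution of the sets $U_{i}$ to (\ref{c2}) and (\ref{c3}). On the
rest of $U$ we have $|X+\nabla^{m}\chi_{X}|\leq L|X|$. Its measure can be made
arbitrarily small with $L$ fixed. This proves the claim.

\medskip
\textbf{(2)} \emph{Correction of finitely many functions.} Let $a:B\rightarrow\cA$ be
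measurable, let $u_{1},\dots,u_{k}\in C^{\infty}(\overline{B})$, and let $t\geq1$,
$\eta>0$. We claim that there are a measurable $a':B\rightarrow\cA$ and functions
$\varphi_{j}\in C_{c}^{\infty}(B)$ such that, for all $j\leq k$,
\begin{gather}
|\{a'\neq a\}|\leq2|B|/t,\qquad\|\varphi_{j}\|_{C^{m-1}}\leq\eta,\qquad
\|Q_{a'}(u_{j}+\varphi_{j})\|_{q}\leq\eta,\label{s1}\\
\|\nabla^{m}\varphi_{j}\|_{q}\leq
C\big(t^{-1/q}\|\nabla^{m}u_{j}\|_{q}+t\,\|Q_{a}u_{j}\|_{q}\big)+\eta.\label{s2}
\end{gather}

Choose $\eta'>0$ with $\eta'\|\nabla^{m}u_{j}\|_{q}<\eta$ for all $j$. For each
$A\in\cA$ fix the objects $b^{A}$ and $\chi^{A}$ from step (1), with parameters $t$ and
$\eta'$.

Consider the cubes $z+hU$, $z\in h\mathbb{Z}^{n}$, which lie in $B$. On each of them let
$a_{h}$ be a value that $a$ takes on a largest part of the cube, and let $X_{j,h}$ be
the value of $\nabla^{m}u_{j}$ at its centre. Outside the cubes put $a_{h}=a$ and
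$X_{j,h}=0$. As $h\rightarrow0$, we have $|\{a_{h}\neq a\}|\rightarrow0$ by the Lebesgue
density theorem. Also $X_{j,h}\rightarrow\nabla^{m}u_{j}$ and
$\langle a_{h},X_{j,h}\rangle\rightarrow Q_{a}u_{j}$ in $L_{q}(B)$.

On a cube $z+hU$ where $a_{h}=A$, define
\[
a'(x)=b^{A}\Big(\frac{x-z}{h}\Big),\qquad
\varphi_{j}(x)=h^{m}\chi_{X_{j,h}}^{A}\Big(\frac{x-z}{h}\Big).
\]
Outside the cubes put $a'=a$ and $\varphi_{j}=0$. The field $a'$ is the same for all $j$.
We have $\|\varphi_{j}\|_{C^{m-1}}=O(h)$, and $|\{a'\neq a_{h}\}|\leq|B|/t$ by
(\ref{c1}). Summing the $q$-th powers of (\ref{c2}) and (\ref{c3}) over the cubes gives
\begin{align*}
\|\nabla^{m}\varphi_{j}\|_{q}&\leq
C\big(t^{-1/q}\|X_{j,h}\|_{q}+t\,\|\langle a_{h},X_{j,h}\rangle\|_{q}\big),\\
\|Q_{a'}(u_{j}+\varphi_{j})\|_{q}&\leq
\eta'\|X_{j,h}\|_{q}+C\|\nabla^{m}u_{j}-X_{j,h}\|_{q}.
\end{align*}
For small $h$ we obtain (\ref{s1}) and (\ref{s2}).

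\medskip
\textbf{(3)} \emph{Passage to the limit.} Let $f_{1},f_{2},\dots$ be a sequence of
polynomials in which every polynomial with rational coefficients occurs infinitely often.
Choose $t_{0}\geq1$ with $2|B|/t_{0}\leq\varepsilon$, and put
\[
t_{k}=2^{kq}t_{0},\qquad\eta_{k}=2^{-k}/t_{k+1},\qquad a_{0}\equiv A_{\ast}.
\]
At stage $k\geq1$ we have a field $a_{k-1}$ and smooth functions $u_{j}^{k-1}$, $j<k$.
We add the function $u_{k}^{k-1}:=f_{k}$, and apply step (2) with $t_{k}$ and $\eta_{k}$.
This gives a field $a_{k}$ and functions $u_{j}^{k}=u_{j}^{k-1}+\varphi_{j}$,
$j\leq k$.

By (\ref{s1}), $\sum_{k}|\{a_{k}\neq a_{k-1}\}|\leq\varepsilon$. So for almost every $x$
the sequence $a_{k}(x)$ is eventually constant. Its limit $a(x)\in\cA$ equals
$A_{\ast}$ outside a set of measure at most $\varepsilon$.

Fix $j$. For $k>j$, the previous stage guarantees
\[
t_{k}\,\|Q_{a_{k-1}}u_{j}^{k-1}\|_{q}\leq t_{k}\eta_{k-1}=2^{1-k}.
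\]
Hence, by (\ref{s2}),
\[
\|\nabla^{m}(u_{j}^{k}-u_{j}^{k-1})\|_{q}\leq
C\,2^{-k}\big(1+\|\nabla^{m}u_{j}^{k-1}\|_{q}\big).
\]
The product $\prod_{k}(1+C2^{-k})$ converges. So the norms $\|\nabla^{m}u_{j}^{k}\|_{q}$
are bounded in $k$, and the increments are summable. Together with (\ref{s1}), this
shows that $u_{j}^{k}$ converges in $W^{m,q}(B)$ and in $C^{m-1}(\overline{B})$ to a
function $u_{j}$ with
\[
\|u_{j}-f_{j}\|_{C^{m-1}}\leq\sum_{k\geq j}\eta_{k}\leq2^{1-j}.
\]
Thus the functions $u_{j}$ are dense in $C^{m-1}(\overline{B})$. By dominated
convergence, $Q_{a_{k}}u_{j}^{k}\rightarrow Q_{a}u_{j}$ in $L_{q}(B)$. By (\ref{s1})
this limit is zero.
\end{proof}

Step (1) used the standard realization of a laminate, cf.\ \cite{ms}, \cite{afs}. We
include its proof, because we need sets $U_{i}$ which do not depend on $X$.

\begin{lemma}
\label{Lrealize}For every laminate $\{(w_{i},R_{i})\}$ there is a constant $L$ with the
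following property. For every $\eta\in(0,1)$ there are disjoint open sets
$U_{i}\subset U$ with $(1-\eta)w_{i}\leq|U_{i}|\leq w_{i}$, and a linear map
$X\mapsto\chi_{X}\in C_{c}^{\infty}(U)$, such that
\[
X+\nabla^{m}\chi_{X}=R_{i}X\ \text{ on }U_{i},\qquad
|X+\nabla^{m}\chi_{X}|\leq L|X|\ \text{ on }U.
\]
\end{lemma}

\begin{proof}
We use induction on the number of splittings. For $(1,\Id)$ take $\chi_{X}=0$. Suppose
that a laminate is realized with parameter $\eta/2$. Let its pair $(w,R)$, realized on an
open set $\Omega$, be split as in (\ref{split}).

By mollifying a step function we obtain a smooth $1$-periodic function $g$ with mean zero
and $|g|\leq1$. It equals $1-\theta$ and $-\theta$ on two open intervals, whose lengths
are slightly less than $\theta$ and $1-\theta$ respectively. Let $g_{0}$ be a periodic
function with $g_{0}^{(m)}=g$. Take $\zeta\in C_{c}^{\infty}(\Omega)$,
$0\leq\zeta\leq1$, equal to $1$ on an open set $\Omega'$ of almost full measure in
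$\Omega$. Add to $\chi_{X}$ the function
\[
\ell(X)\,h^{m}\zeta(x)\,g_{0}(x\cdot\xi/h).
\]
Its $m$-th derivative is $\zeta(x)\,g(x\cdot\xi/h)\,DX+O(h|X|)$, and the remainder
vanishes on $\Omega'$.

The two new pairs are therefore realized on the open subsets of $\Omega'$ where
$x\cdot\xi/h$ lies, modulo $1$, in the two intervals. As $h\rightarrow0$, their measures
tend to $|\Omega'|$ times the lengths of the intervals. For small $h$ they satisfy the
required bounds, and $L$ may be replaced by $L+\|D\|+1$.
\end{proof}

\end{document}
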